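\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm,amsmath,amssymb,mathtools,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathcal{E}}
\DeclareMathOperator{\sign}{sign}

\title{\LARGE\bf Noise Margins of Supervisory Observers for Stable Linear
Systems with Periodic Inputs: Nearly Tight Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper compares the noise margin of a supervisory multi-observer with the best margin that any estimator can guarantee. The plants are stable discrete-time linear systems with $n$ states, parameters in a compact set, periodic inputs, and bounded process and measurement noise. The parameter samples are static. We say that a scheme loses a factor $K$ if its parameter margin at noise level $\epsilon$ equals the diameter of information at level $K\epsilon$. With quadratic monitoring signals, normalized Kalman observers can be tuned to lose at most $\sqrt T$, up to an arbitrarily small additive error, where $T$ is the period of the input. A first-order example shows that this order is sharp. Replacing the sum in the monitoring signal by a maximum gives the bound $(2n+1)^2$ for every period. The main result is that this is optimal up to a logarithm. There is a plant with $n$ states and one parameter on which, for a suitable input, every monitoring signal that increases with the magnitudes of the output errors loses a factor of order at least $n^2/\log n$. Both lower bounds concern small noise. They hold for all locally exponentially convergent observers of the plant's order whose gains are continuous and fixed before the input. For Kalman observers the logarithm can be dropped.
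\end{abstract}

\section{Introduction}\label{sec:intro}
Joint parameter and state estimation can be carried out by running many state observers in parallel, each tuned to one parameter sample, and trusting the one whose output error has been smallest. This \emph{supervisory observer} was developed for noiseless continuous-time systems in~\cite{Chong2015,Chong2017}. Meijer et al.~\cite{Meijer2021} extended it to discrete-time systems with bounded noise. Their convergence margin is the sum of a term that can be made small by adding observers and a term that depends on the noise. They list non-conservative estimates of the second term as an open problem.

In this paper, we ask how small the noise term can be made by any choice of observers, samples and monitoring signals. The natural benchmark is the diameter of information $D(\epsilon)$, which is the largest distance between two parameters that can produce the same data under noise of amplitude $\epsilon$. It determines the optimal worst-case error within a factor of two, see, e.g.,~\cite{Milanese1991,Tse1993}. We consider stable linear plants with $n$ states, $T$-periodic inputs and static samples, and we bound the smallest $K$ for which the margin can be brought arbitrarily close to $D(K\epsilon)$. In the worst case over plants and inputs, the results are as follows.
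\begin{center}
\begin{tabular}{lcc}
\hline
Monitoring signal & Sufficient $K$ & Necessary $K$\\
\hline
quadratic & $\sqrt T$ & $(\sqrt T-1)/4$\\
best monotone one & $(2n+1)^2$ & $c\,n^2/\log n$\\
\hline
\end{tabular}
\end{center}
The first lower bound is for primes $T\equiv3\pmod4$. It shows that the monitoring signal of~\cite{Meijer2021} can be arbitrarily far from optimal for a plant with one state. The second upper bound shows that one change, a maximum in place of a sum, gives a loss that depends on the state dimension alone. The second lower bound shows that no further change gains more than a factor of order $\log n$, as long as the supervisor prefers smaller output errors to larger ones. The lower bounds allow nonlinear observers of the plant's order, provided that they converge locally exponentially and have continuous gains fixed before the input.

Several ingredients are classical. Least squares is known to be sensitive to worst-case noise as the model order grows~\cite{Akcay1994,Partington1995}. Our first example has a single parameter, and one input waveform defeats all observer gains. Kalman filter residuals measure the smallest noise \emph{energy} that explains the data~\cite{Willems2004}. Ranking models by the smallest explanatory noise, also in the peak norm, underlies the adaptive control framework of~\cite{Buchstaller2016}. Our upper bounds combine this idea with the comparison of peak and RMS gains due to Boyd and Doyle~\cite{Boyd1987}. All-pass filters with widely separated poles are the standard extremal examples for that comparison, and we use one as a noise model. What is new in the main lower bound is that it loses nearly two factors of $n$, and does so for all admissible gains and monitoring signals. Recent lower bounds for identification from a finite model set~\cite{Chatzikiriakos2026} and sample bounds for minimax state reconstruction~\cite{Baranowski2026} concern the amount of data needed. We are not aware of earlier lower bounds that separate the noise margin of the supervisory observer from the optimal one.

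Section~\ref{sec:problem} defines the problem. Section~\ref{sec:quadratic} treats quadratic monitoring signals and Section~\ref{sec:monotone} treats general ones. A case study and conclusions follow in Sections~\ref{sec:case} and~\ref{sec:conclusions}. The proofs are collected in the Appendix.

\medskip
\noindent\textbf{Notation.} The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$, and $\|a\|_\infty=\sup_k\|a_k\|$ for a sequence $a$. The unit delay is $\zeta$, so $(\zeta a)_k=a_{k-1}$. A filter is a series $M(\zeta)=\sum_{k\in\mathbb Z}M_k\zeta^k$ with $\|M\|_1\coloneqq\sum_k\|M_k\|<\infty$. It acts by convolution on bounded two-sided sequences, and $\|Ma\|_\infty\leqslant\|M\|_1\|a\|_\infty$. We write $M^*(\zeta)=\sum_kM_k^\top\zeta^{-k}$. A matrix is Schur if its spectral radius is less than one.

\section{Problem definition}\label{sec:problem}
Consider the system
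\begin{equation}\label{eq:plant}
\begin{aligned}
x_{k+1}&=A(p)x_k+B(p)u_k+E(p)v_k,\\
y_k&=C(p)x_k+w_k,
\end{aligned}
\end{equation}
with state $x_k\in\mathbb R^n$, known input $u_k$, measured output $y_k$ and unknown noise $\xi_k=(v_k,w_k)$.
\begin{assumption}\label{ass:plant}
The constant parameter $p$ lies in a known compact set $\PP\subset\mathbb R^{n_p}$. The matrices in~\eqref{eq:plant} are continuous on $\PP$, and $A(p)$ is Schur for every $p\in\PP$.
\end{assumption}
\begin{assumption}\label{ass:signals}
The input is periodic with period $T$, and $\|\xi_k\|\leqslant\epsilon$ for all $k$.
\end{assumption}

\subsection{Multi-observer and supervisor}
Let $\hat p_1,\dots,\hat p_N\in\PP$ be fixed samples. Their \emph{mesh} is $\max_{p\in\PP}\min_i\|\hat p_i-p\|$. The $i$-th observer is
\begin{equation}\label{eq:observer}
\begin{aligned}
\hat x_{i,k+1}&=A(\hat p_i)\hat x_{i,k}+B(\hat p_i)u_k\\
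&\quad+L(\hat p_i,\hat x_{i,k},u_k,y_k)\,\tilde y_{i,k},\\
\tilde y_{i,k}&=C(\hat p_i)\hat x_{i,k}-y_k.
\end{aligned}
\end{equation}
\begin{assumption}\label{ass:observer}
The gain $L$ is continuous, and $A(p)+L(p,0,0,0)C(p)$ is Schur for every $p\in\PP$.
\end{assumption}
\noindent This covers every continuously differentiable observer $\hat x^+=\hat f(\hat x,\hat p,u,y)$ that satisfies~\cite[Assumption~4]{Meijer2021} and has an exponentially stable linearization at the origin. Indeed, that assumption forces $\hat f(x,p,u,C(p)x)=A(p)x+B(p)u$, and integrating $\partial\hat f/\partial y$ from $C(\hat p)\hat x$ to $y$ gives~\eqref{eq:observer}.

The supervisor computes monitoring signals
\begin{equation}\label{eq:monitor}
\mu_{i,k}=\mathcal M_k\big(\|W(\hat p_i)\tilde y_{i,0}\|,\dots,\|W(\hat p_i)\tilde y_{i,k-1}\|\big).
\end{equation}
It selects $\pi_k\in\arg\min_i\mu_{i,k}$ and returns $\hat p_{\pi_k}$ and $\hat x_{\pi_k,k}$.
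\begin{assumption}\label{ass:monitor}
The weight $W$ is continuous and invertible on $\PP$. The functions $\mathcal M_k$, $k\geqslant1$, are \emph{monotone}, i.e., $\mathcal M_k(a)<\mathcal M_k(b)$ whenever $a_j<b_j$ for all $j$.
\end{assumption}
\noindent The functions $\mathcal M_k$ need not be continuous, recursive or time-invariant. The \emph{margin} of the scheme is
\[
\EE(\epsilon)\coloneqq\sup\ \limsup_{k\to\infty}\|\hat p_{\pi_k}-p\|,
\]
where the supremum is over $p\in\PP$, the initial states of the plant and the observers, the noise sequences allowed by Assumption~\ref{ass:signals}, and the ways of breaking ties.

\subsection{Benchmark}
Extend $u$ periodically to $\mathbb Z$. In steady state, \eqref{eq:plant} reads $y=G_pu+H_p\xi$, where, with all matrices evaluated at $p$,
\[
G_p=\zeta C(I-\zeta A)^{-1}B,\quad H_p=\big[\,\zeta C(I-\zeta A)^{-1}E\ \ I\,\big].
\]
The diameter of information $D(\epsilon)$ is the supremum of $\|p-q\|$ over all $p,q\in\PP$ for which
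\begin{equation}\label{eq:same}
G_pu+H_p\xi=G_qu+H_q\xi'
\end{equation}
holds for some $\xi,\xi'$ with $\|\xi\|_\infty,\|\xi'\|_\infty\leqslant\epsilon$. The next statement is the usual bound from worst-case identification~\cite{Milanese1991,Tse1993}, adapted to our setting.
\begin{proposition}\label{prop:benchmark}
Suppose Assumptions~\ref{ass:plant}--\ref{ass:signals} hold. Every deterministic causal estimator has margin at least $D(\epsilon)/2$, and some such estimator has margin at most $D(\epsilon)$.
\end{proposition}
\begin{remark}
We impose no persistence of excitation condition, since the quality of the input is reflected in $D$. By compactness, $D(\epsilon)\to0$ as $\epsilon\to0$ if and only if $p\mapsto G_pu$ is injective. The condition in~\cite[Assumption~5]{Meijer2021} bounds the output errors from below for every noise sequence. For an input fixed in advance, it fails for~\eqref{eq:plant} whenever $\epsilon>0$ and some sample $\hat p_i$ is not isolated in $\PP$. Indeed, for $p$ near $\hat p_i$, the noise $v=0$, $w=(G_{\hat p_i}-G_p)u$ is admissible and makes $\tilde y_i$ vanish in steady state. We therefore analyze the scheme of~\cite{Meijer2021} without that condition.
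\end{remark}

\section{Supervisory observer: quadratic monitoring signals}\label{sec:quadratic}
In this section, the supervisor uses
\begin{equation}\label{eq:quadratic}
\mu_{i,k+1}=\lambda\mu_{i,k}+\|W(\hat p_i)\tilde y_{i,k}\|^2,\qquad\mu_{i,0}=0,
\end{equation}
with $\lambda\in[0,1)$. The choice in~\cite{Meijer2021} is $W=I$.

\subsection{Convergence guarantees}
For each $p\in\PP$, let $P\succeq0$ be the stabilizing solution of
\[
P=APA^\top+EE^\top-APC^\top S^{-1}CPA^\top,
\]
where $S=I+CPC^\top$. The \emph{normalized Kalman observers} are given by
\begin{equation}\label{eq:kalman}
L=-APC^\top S^{-1},\qquad W=S^{-1/2}.
\end{equation}
They depend neither on the input nor on $\epsilon$.
\begin{theorem}\label{thm:quad-upper}
Consider the system~\eqref{eq:plant}, the observers~\eqref{eq:observer} with~\eqref{eq:kalman}, and the monitoring signals~\eqref{eq:quadratic}. Suppose Assumptions~\ref{ass:plant}--\ref{ass:signals} hold. For every $\nu>0$ there exists $h>0$ such that, if the mesh is at most $h$ and $1-h\leqslant\lambda<1$, then
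\[
\EE(\epsilon)\leqslant\nu+D(\sqrt T\,\epsilon).
\]
\end{theorem}

\subsection{Lower bound}
Both of our lower bounds use single-input single-output plants with
\begin{equation}\label{eq:special}
\PP=[-1,1],\qquad B(p)=pB_1,\qquad G_p=p\zeta,
\end{equation}
and with $A$, $E$ and $C$ independent of $p$. For such a plant and a nonzero input, \eqref{eq:same} is homogeneous in $(p-q,\xi,\xi')$. Hence $D(\epsilon)=\min\{2,c_u\epsilon\}$ for some $c_u\in(0,\infty)$. In particular, $KD(\epsilon)=D(K\epsilon)>0$ for small $\epsilon>0$, so the lower and upper bounds can be compared directly.

The first plant is
\begin{equation}\label{eq:first}
x_{k+1}=pu_k,\qquad y_k=x_k+w_k.
\end{equation}
Let $T\equiv3\pmod4$ be prime and let $\chi_k\in\{-1,0,1\}$ be the Legendre symbol of $k$ modulo $T$. Define
\begin{equation}\label{eq:legendre}
s_k=\begin{cases}1,&k\equiv0\pmod T,\\ \chi_k/\sqrt T,&\text{otherwise.}\end{cases}
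\end{equation}
\begin{theorem}\label{thm:quad-lower}
Consider the system~\eqref{eq:first}, and let $L$ and $W$ be as in Assumptions~\ref{ass:observer}--\ref{ass:monitor}. There exist $\alpha,\epsilon_0>0$ such that, for the input $u=\alpha s$, every $\epsilon\in(0,\epsilon_0]$, every finite set of samples and every $\lambda\in[0,1)$, the monitoring signals~\eqref{eq:quadratic} give
\[
\EE(\epsilon)\geqslant\frac{\sqrt T-1}{4}\,D(\epsilon).
\]
If $L$ depends on the parameter only, one can take $\alpha=1$.
\end{theorem}

\section{Supervisory observer: monotone monitoring signals}\label{sec:monotone}
The loss in Theorem~\ref{thm:quad-lower} grows with the period because~\eqref{eq:quadratic} lets many small output errors outweigh one large one. We first remove this effect and then show that the remaining loss is almost unavoidable.

\subsection{Convergence guarantees}
Replace~\eqref{eq:quadratic} by the \emph{peak monitoring signal}
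\begin{equation}\label{eq:peak}
\mu_{i,k+1}=\max\big\{\lambda\mu_{i,k},\ \|W(\hat p_i)\tilde y_{i,k}\|\big\},\quad\mu_{i,0}=0.
\end{equation}
It satisfies Assumption~\ref{ass:monitor} and still requires one scalar state per observer. With $L$ and $W$ from~\eqref{eq:kalman}, define
\begin{equation}\label{eq:F}
F_p=\big(I-\zeta C(I-\zeta A)^{-1}L\big)^{-1},\quad\Theta_p=W(p)F_pH_p,
\end{equation}
and let $\Gamma=\max_{p\in\PP}\|\Theta_p\|_1$.
\begin{theorem}\label{thm:peak}
Consider the system~\eqref{eq:plant}, the observers~\eqref{eq:observer} with~\eqref{eq:kalman}, and the monitoring signals~\eqref{eq:peak}. Suppose Assumptions~\ref{ass:plant}--\ref{ass:signals} hold. For every $\nu>0$ there exists $h>0$ such that, if the mesh is at most $h$ and $1-h\leqslant\lambda<1$, then
\[
\EE(\epsilon)\leqslant\nu+D(\Gamma^2\epsilon)\leqslant\nu+D\big((2n+1)^2\epsilon\big).
\]
\end{theorem}
\noindent The factor $(2n+1)^2$ does not depend on the period, the time constants of the plant, or the numbers of parameters, inputs and outputs. The threshold $h$ in Theorems~\ref{thm:quad-upper} and~\ref{thm:peak} may depend on the plant, the input, $\epsilon$ and $\nu$.
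\begin{remark}
A state margin follows as in~\cite{Meijer2021}. The error systems of the Kalman observers are uniformly exponentially stable and the bank is finite. Hence $\limsup_k\|\hat x_{\pi_k,k}-x_k\|\leqslant\gamma_x(\EE(\epsilon)+\epsilon)$ for a $\mathcal K_\infty$-function $\gamma_x$ determined by the plant and the input.
\end{remark}

\subsection{Lower bound}
For $n\geqslant2$ and small $\delta>0$, define the all-pass filter
\begin{equation}\label{eq:allpass}
\Omega(\zeta)=\prod_{j=1}^{n-1}\frac{\zeta-z_j}{1-z_j\zeta},\qquad z_j=1-\delta^{2j}.
\end{equation}
The second plant consists of a realization of $\Omega$ with $n-1$ states, driven by the process noise, and one further state
\begin{equation}\label{eq:second}
x^{(n)}_{k+1}=pu_k+2n\,(\Omega v)_k,\qquad y_k=x^{(n)}_k+w_k.
\end{equation}
It has the form~\eqref{eq:special}. The following theorem is our main result.
\begin{theorem}\label{thm:main}
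There is an absolute constant $c>0$ such that, for every $n\geqslant2$, some $\delta>0$ has the following property. Consider the system~\eqref{eq:allpass}--\eqref{eq:second}, and let $L$ and $W$ be as in Assumptions~\ref{ass:observer}--\ref{ass:monitor}. There exist a nonzero periodic input and $\epsilon_0>0$ such that
\[
\EE(\epsilon)\geqslant c\,\frac{n^2}{\log n}\,D(\epsilon)
\]
for every $\epsilon\in(0,\epsilon_0]$, every finite set of samples and all monotone functions $\mathcal M_k$. If $L$ is the Kalman gain in~\eqref{eq:kalman}, the same holds with $n^2$ in place of $n^2/\log n$.
\end{theorem}
\noindent The samples and the functions $\mathcal M_k$ may be chosen with full knowledge of the input and of $\epsilon$. The proof constructs a trajectory on which one wrong sample has a smaller weighted output error than every accurate sample \emph{at every time instant}. The evidence against that sample is carried by the signs of its output errors, which~\eqref{eq:monitor} discards. Informally, the noise at each of the $n-1$ time scales of $\Omega$ conceals evidence at every faster time scale, and there are about $n^2/2$ such pairs.

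\section{Case study}\label{sec:case}
Consider~\eqref{eq:first} with the input $u=s$ from~\eqref{eq:legendre} and $T=991$. This period is close to the excitation window of $1000$ steps used in~\cite{Meijer2021}. Since $\|s\|_\infty=1$, we have $D(\epsilon)=2\epsilon$ for $\epsilon\leqslant1$. The estimator that returns the latest output $y_k$ with $k\equiv1\pmod T$ has margin $\epsilon$, which is optimal by Proposition~\ref{prop:benchmark}.

Now take Luenberger observers with any continuous stabilizing gain, for instance an affine one as in~\cite{Meijer2021}. With quadratic monitoring signals and small $\epsilon$, Theorem~\ref{thm:quad-lower} gives
\[
\EE(\epsilon)\geqslant\tfrac12(\sqrt{991}-1)\,\epsilon>15\,\epsilon,
\]
however many observers are used and however $\lambda$ is tuned. For this plant $E=0$, so~\eqref{eq:kalman} gives $L=0$, $W=1$ and $\Gamma=1$. By Theorem~\ref{thm:peak}, peak monitoring signals achieve $\EE(\epsilon)\leqslant\nu+2\epsilon$ for any $\nu>0$. More generally, $\Gamma=1$ for every plant~\eqref{eq:plant} with $E=0$. The loss in Theorem~\ref{thm:main} therefore requires process noise.

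\section{Conclusions}\label{sec:conclusions}
We bounded how closely a supervisory observer with static samples can approach the optimal parameter margin for stable linear plants with periodic inputs. For the observers of Assumption~\ref{ass:observer}, quadratic monitoring signals lose a factor of order $\sqrt T$ in the worst case. Peak monitoring signals with normalized Kalman observers lose a factor of order $n^2$. No other monotone monitoring signal or admissible gain improves this order by more than a factor $\log n$.

We do not know whether the logarithm is needed for general gains. The plant in Theorem~\ref{thm:main} has widely separated time constants, and the best bound under a limit on their ratio is also open. Our lower bounds do not cover dynamic sampling or observers of higher order than the plant, and our upper bounds do not cover nonlinear plants.

\section*{Appendix}
We repeatedly use the following facts. By Assumption~\ref{ass:plant}, the impulse responses of $G_p$ and $H_p$ decay exponentially, uniformly on $\PP$, and these filters are continuous in $p$ with respect to $\|\cdot\|_1$. A uniformly bounded sequence of two-sided sequences has a pointwise convergent subsequence. By dominated convergence, filtering commutes with such limits, also when the filters converge in $\|\cdot\|_1$.

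\begin{proof}[Proof of Proposition~\ref{prop:benchmark}]
If~\eqref{eq:same} holds, then $p$ and $q$ generate the same data from suitable initial states. Any estimator has asymptotic error at least $\|p-q\|/2$ for one of them.

Conversely, at time $k$ return any $q_k\in\PP$ that reproduces $y_0,\dots,y_k$ from an initial state of norm at most $k$ with noise bounded by $\epsilon$. The true parameter $p$ qualifies for all large $k$. Let $q$ be a limit point of $q_k$. Along a subsequence converging to $q$, move the time origin to the multiple of $T$ nearest to $k/2$. The contributions of the initial states tend to zero, and pointwise limits of the two noise sequences satisfy~\eqref{eq:same}. Hence $\|p-q\|\leqslant D(\epsilon)$.
\end{proof}

The proofs of Theorems~\ref{thm:quad-upper} and~\ref{thm:peak} use the following lemma. Part~(a) is the bound of~\cite{Boyd1987}, whose short proof we include for the multivariable case.
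\begin{lemma}\label{lem:kalman}
\emph{(a)} If $M$ is a stable causal system with $n$ states and $\|M(\zeta)\|\leqslant1$ for $|\zeta|=1$, then $\|M\|_1\leqslant2n+1$.

\emph{(b)} The filters~\eqref{eq:F} are continuous in $p$ with respect to $\|\cdot\|_1$, and their impulse responses decay exponentially, uniformly on $\PP$. Moreover, $\Theta_p\Theta_p^*=I$ and $1\leqslant\Gamma\leqslant2n+1$.

\emph{(c)} For $p,q\in\PP$ and bounded $\xi$, let
\[
e(q,p,\xi)\coloneqq W(q)F_q\big((G_q-G_p)u-H_p\xi\big).
\]
Then~\eqref{eq:same} holds with $\xi'=-\Theta_q^*\,e(q,p,\xi)$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:kalman}]
(a) Take a balanced minimal realization $(\mathsf A,\mathsf B,\mathsf C,M_0)$. The Hankel singular values are at most one, so both Gramians have trace at most $n$. With $\|\cdot\|_F$ the Frobenius norm, the Cauchy--Schwarz inequality gives
\[
\sum_{i\geqslant0}\|\mathsf C\mathsf A^{2i}\mathsf B\|\leqslant\sum_{i\geqslant0}\|\mathsf C\mathsf A^i\|_F\|\mathsf A^i\mathsf B\|_F\leqslant n.
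\]
The odd powers are bounded in the same way, and $\|M_0\|\leqslant1$.

(b) Since $A$ is Schur, the stabilizing solution $P$ exists, is unique, and gives the spectral factorization $H_pH_p^*=F_p^{-1}S(F_p^{-1})^*$, see~\cite{Anderson1979}. This is the identity $\Theta_p\Theta_p^*=I$. The linearization of the Riccati equation at $P$ is the invertible map $X\mapsto X-(A+LC)X(A+LC)^\top$, so $P$ is continuous in $p$. We have
\begin{align*}
F_p&=I+\zeta C(I-\zeta(A+LC))^{-1}L,\\
F_pH_p&=[\,0\ \ I\,]+\zeta C(I-\zeta(A+LC))^{-1}[\,E\ \ L\,].
\end{align*}
Continuity and uniform decay follow by compactness of $\PP$. Since $\Theta_p$ has $n$ states and norm one on the unit circle, (a) gives the bounds on $\Gamma$.

(c) By (b), $H_q\Theta_q^*=(W(q)F_q)^{-1}$. Therefore $H_q\xi'=(G_p-G_q)u+H_p\xi$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:quad-upper} and~\ref{thm:peak}]
Let $K=\sqrt T$ for~\eqref{eq:quadratic} and $K=\Gamma^2$ for~\eqref{eq:peak}. Suppose the claim is false. Then there are forgetting factors $\lambda_l\uparrow1$, sample sets with mesh tending to zero, and trajectories with parameters $p_l$ and noise $\xi^l$ whose asymptotic errors exceed $\nu+D(K\epsilon)$. Extend $\xi^l$ by zero to negative times. For a bounded sequence $a$, let $|a|_{k,l}$ denote
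\[
\Big((1-\lambda_l)\sum_{j<k}\lambda_l^{k-1-j}\|a_j\|^2\Big)^{1/2}
\ \text{ or }\ \sup_{j<k}\lambda_l^{k-1-j}\|a_j\|
\]
in the two cases, respectively.

For fixed $l$, the weighted output error of observer $i$ differs from $e(\hat p_i,p_l,\xi^l)$ by a decaying transient. Since the bank is finite and $\lambda_l<1$, the selected sample minimizes $|e(\hat p_i,p_l,\xi^l)|_{k,l}$ up to an error that vanishes as $k\to\infty$.

Next, $e(p_l,p_l,\xi^l)=-\Theta_{p_l}\xi^l$. In the peak case, $|\Theta_{p_l}\xi^l|_{k,l}\leqslant\Gamma\epsilon$. In the quadratic case, causality and Parseval's identity give
\[
|\Theta_{p_l}\xi^l|_{k,l}\leqslant\epsilon\max_{|\zeta|=\lambda_l^{-1/2}}\|\Theta_{p_l}(\zeta)\|=\epsilon+o(1)
\]
as $l\to\infty$, by Lemma~\ref{lem:kalman}(b). Replacing the first argument of $e(p_l,p_l,\xi^l)$ by the nearest sample changes this sequence by $o(1)$ in $\|\cdot\|_\infty$. Hence there are times $k_l$ and samples $q_l$ with $\|q_l-p_l\|>\nu+D(K\epsilon)$ such that $e^l\coloneqq e(q_l,p_l,\xi^l)$ satisfies
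\begin{equation}\label{eq:selected}
|e^l|_{k_l,l}\leqslant\begin{cases}\epsilon+o(1)&\text{for~\eqref{eq:quadratic}},\\ \Gamma\epsilon+o(1)&\text{for~\eqref{eq:peak}}.\end{cases}
\end{equation}
Pass to a subsequence with $p_l\to p$ and $q_l\to q$. Then $\|p-q\|>D(K\epsilon)$. By Lemma~\ref{lem:kalman}(c), a contradiction follows once we find $\xi$ with
\begin{equation}\label{eq:goal}
\|\xi\|_\infty\leqslant\epsilon,\qquad\|\Theta_q^*e(q,p,\xi)\|_\infty\leqslant K\epsilon.
\end{equation}
In doing so we may shift time by multiples of $T$, which leaves $u$ unchanged.

\emph{Peak case.} Shift time so that $k_l\to\infty$ and $\lambda_l^{k_l}\to1$, and let $\xi$ be a pointwise limit of a subsequence of $\xi^l$. By~\eqref{eq:selected}, $\limsup_l\|e^l_j\|\leqslant\Gamma\epsilon$ for each $j\in\mathbb Z$. Thus $\|e(q,p,\xi)\|_\infty\leqslant\Gamma\epsilon$, and~\eqref{eq:goal} follows from $\|\Theta_q^*\|_1\leqslant\Gamma$.

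\emph{Quadratic case.} After shifting and passing to a subsequence, $k_l=k$ is constant. Define the averaging filter
\[
\Pi_l=(1-\lambda_l^T)\sum_{i\geqslant0}\lambda_l^{iT}\zeta^{iT}.
\]
Since $\Pi_lu=u$, we have $\Pi_le^l=e(q_l,p_l,\Pi_l\xi^l)$. Let $\xi$ be a pointwise limit of a subsequence of $\Pi_l\xi^l$. Then $\|\xi\|_\infty\leqslant\epsilon$. Moreover, $\xi$ is $T$-periodic, because $\|(1-\zeta^T)\Pi_l\|_1\leqslant2(1-\lambda_l^T)\to0$. Jensen's inequality gives
\[
\sum_{j=k-T}^{k-1}\|(\Pi_le^l)_j\|^2\leqslant T\lambda_l^{-T}|e^l|_{k,l}^2.
\]
By~\eqref{eq:selected}, the periodic sequence $e(q,p,\xi)$ has energy at most $T\epsilon^2$ per period. Since $\Theta_q\Theta_q^*=I$, the filter $\Theta_q^*$ preserves this energy, which proves~\eqref{eq:goal}.
\end{proof}

The next lemma reduces both lower bounds to the case of a constant gain. For a plant of the form~\eqref{eq:special}, write $H=H_p$ and $L^\circ=L(0,0,0,0)$, and set
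\begin{equation}\label{eq:F0}
F=\frac{1}{1-\zeta C(I-\zeta A)^{-1}L^\circ}=\frac{\det(I-\zeta A)}{\det(I-\zeta(A+L^\circ C))}.
\end{equation}
This filter has no zeros or poles in the closed unit disc.
\begin{lemma}\label{lem:linear}
Consider a plant of the form~\eqref{eq:special} under Assumptions~\ref{ass:plant}, \ref{ass:observer} and~\ref{ass:monitor}. Fix periodic sequences $\bar u$ and $\bar\xi=(\bar v,\bar w)$ and numbers $R,\eta>0$. Put $\psi=F\zeta\bar u$ and $r=FH\bar\xi$. There exists $\alpha_0>0$ such that the following holds for all $\alpha,\beta\in(0,\alpha_0]$ and $|p|\leqslant R\beta$. Let the plant follow its periodic solution for $u=\alpha\bar u$ and $\xi=\alpha\beta\bar\xi$. Then every observer with $\hat p_i=p+\beta t$, $|t|\leqslant R$, has an initial state for which
\[
\Big|\frac{W(\hat p_i)\tilde y_{i,k}}{\alpha\beta W(0)}-(t\psi_k-r_k)\Big|\leqslant\eta,\qquad k\geqslant0.
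\]
If $L$ depends on the parameter only, $\alpha>0$ is arbitrary.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Take $\alpha_0\leqslant1/(2R)$, so that all parameters involved lie in $\PP$. Let $L_k$ be the gain at time $k$. The scaled error $X_k=(\hat x_{i,k}-x_k)/(\alpha\beta)$ obeys
\[
X_{k+1}=AX_k+tB_1\bar u_k-E\bar v_k+L_k(CX_k-\bar w_k),
\]
and $\tilde y_{i,k}=\alpha\beta(CX_k-\bar w_k)$. Let $X^\circ$ be the periodic solution obtained with $L^\circ$ in place of $L_k$. It is bounded uniformly for $|t|\leqslant R$, and $CX^\circ-\bar w=t\psi-r$.

Choose $X_0=X_0^\circ$. Then $X-X^\circ$ is the zero-state response of the stable system with matrix $A+L^\circ C$ to the input $(L_k-L^\circ)(CX_k-\bar w_k)$. Suppose that $\|X_j-X_j^\circ\|\leqslant1$ for $j\leqslant k$. Up to time $k$, all arguments of $L$ are then $O(\alpha_0)$. By continuity of $L$, the norm $\|X_{k+1}-X_{k+1}^\circ\|$ has a bound that is independent of $k$ and tends to zero with $\alpha_0$. Induction on $k$ and continuity of $W$ prove the claim. If $L$ depends on $\hat p_i$ only, then only $\beta$ has to be small.
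\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad-lower}]
Let $\rho=\sqrt T/2$ and $\chi'_k=\chi_k+1/(2\sqrt T)$. By the evaluation of quadratic Gauss sums for $T\equiv3\pmod4$, the discrete Fourier transform of $\chi$ over one period is $0$ at frequency zero and $\pm\mathrm i\sqrt T$ at all other frequencies. The transforms $(\hat s,\hat\chi')$ therefore equal $(1,\rho)$ at frequency zero, and $(1\pm\mathrm i,\pm\mathrm i\sqrt T)$, with matching signs, elsewhere. Thus $\operatorname{Re}(\hat\chi'\,\overline{\hat s})=\rho|\hat s|^2$ at every frequency.

Take $\bar u=s$ and $\bar\xi=(0,\zeta\chi')$, so that $\psi=F\zeta s$ and $r=F\zeta\chi'$. Whatever $F$ is, Parseval's identity gives
\begin{equation}\label{eq:correlation}
\frac1T\sum_{k=1}^T\psi_kr_k=\rho\bar a,\qquad\bar a\coloneqq\frac1T\sum_{k=1}^T\psi_k^2>0.
\end{equation}
For $\lambda\in[0,1)$, write
\begin{align*}
Q_k(t)&\coloneqq(1-\lambda)\sum_{j<k}\lambda^{k-1-j}(t\psi_j-r_j)^2\\
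&=a_kt^2-2b_kt+Q_k(0).
\end{align*}
The coefficients $a_k\geqslant0$ and $b_k$ are $T$-periodic. By~\eqref{eq:correlation}, their means are $\bar a$ and $\rho\bar a$. Hence $2b_k-a_k(2\rho-\frac14)\geqslant\bar a/4$ for all $k$ in some residue class modulo $T$. For these $k$ and all $t\leqslant\rho-\frac14$,
\begin{equation}\label{eq:gap}
Q_k(t)-Q_k(\rho)=(\rho-t)\big(2b_k-a_k(t+\rho)\big)\geqslant\bar a/16.
\end{equation}

Apply Lemma~\ref{lem:linear} with $R=2\rho$. For the observers covered by the lemma, the normalized signal $(1-\lambda)\mu_{i,k}/(\alpha\beta W(0))^2$ differs from $Q_k(t)$ by $O(\eta)+O(\lambda^k)$, with constants independent of $\lambda$. Choose $\eta$ so that the first term is at most $\bar a/64$. Fix $\alpha$ as allowed by the lemma, and define $\beta$ by $\epsilon=\alpha\beta(1+1/(2\sqrt T))$. Then $\beta\leqslant\alpha_0$ for small $\epsilon$, and the noise $\alpha\beta\bar\xi$ is admissible.

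Suppose that $\EE(\epsilon)\leqslant\beta(\rho-\frac14)$. Considering the true parameter $0$ shows that some sample $q$ satisfies $|q|\leqslant\beta\rho$. Now let the true parameter be $p=q-\beta\rho$, so that $q$ corresponds to $t=\rho$. By~\eqref{eq:gap}, at infinitely many times $q$ has a strictly smaller monitoring signal than every sample within $\beta(\rho-\frac14)$ of $p$. Since the bank is finite, this contradicts the assumed margin. Finally, $D(\epsilon)\leqslant2\epsilon/\alpha$ because $s_0=1$, so
\[
\EE(\epsilon)>\beta\big(\rho-\tfrac14\big)\geqslant\frac{\sqrt T-1}{2}\,\frac\epsilon\alpha\geqslant\frac{\sqrt T-1}{4}D(\epsilon).\qedhere
\]
\end{proof}

The core of Theorem~\ref{thm:main} is the next lemma. It says that filtering a bounded signal, changing the signs of the result and inverting the filter can increase the amplitude by a factor of order $n^2/\log n$, wherever the observer places its poles.
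\begin{lemma}\label{lem:signs}
Let $J\geqslant1$ and $\ell=1+\lfloor\log_2(8J^2)\rfloor$. There exists $\delta>0$ such that the following holds with $z_j=1-\delta^{2j}$. Let $d$ be any real polynomial of degree at most $J+1$ without zeros in the closed unit disc. Put $f=\prod_{j=1}^J(\zeta-z_j)/d$, and expand $1/f=\sum_{k\in\mathbb Z}\gamma_k\zeta^{-k}$ on the unit circle. Then
\[
\kappa\coloneqq\sup_{\|v\|_\infty\leqslant1}\sum_{k\in\mathbb Z}|\gamma_k|\,|(fv)_k|>\frac{J^2}{5\ell}.
\]
If $d=\prod_j(1-z_j\zeta)$, then $\kappa>J^2/5$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:signs}]
Let $1/\delta$ be a large integer. The constants in $O(\delta)$, and the required smallness of $\delta$, depend on $J$ but never on $d$. We may assume that $\kappa\leqslant J^2$. Scaling $d$ does not change $\kappa$, so we also assume that $\sum_k|\gamma_k|=1$. Write $g=1/f$ and $\tau_j=\delta^{2j}$.

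\emph{Step 1: separation of the time scales.} A partial fraction expansion gives real numbers $h_0,h_1,m_1,\dots,m_J$ with
\begin{equation}\label{eq:partial}
g(\zeta)=h_1\zeta+h_0+\sum_{j=1}^Jm_j\frac{\tau_j\zeta}{\zeta-z_j}.
\end{equation}
Let $\omega_j(k)=\tau_jz_j^k$, which is a probability distribution on $k\geqslant0$. Then $\gamma_{-1}=h_1$, $\gamma_0=h_0+\sum_jm_j\tau_j$, and $\gamma_k=\sum_jm_j\omega_j(k)$ for $k\geqslant1$. The sets
\[
I_j=\{k\in\mathbb Z:\ \delta^{1-2j}\leqslant k<\delta^{-1-2j}\}
\]
are disjoint, and $\omega_j$ has mass at most $\delta+e^{-1/\delta}\leqslant2\delta$ outside $I_j$. On $I_j$ we use $|\gamma_k|\geqslant|m_j|\omega_j(k)-\sum_{i\neq j}|m_i|\omega_i(k)$. Summing over $k\in I_j$ and over $j$ shows that every bounded nonnegative sequence $a$ satisfies
\begin{equation}\label{eq:separation}
\sum_k|\gamma_k|a_k\geqslant\sum_{j=1}^J|m_j|\Big(\sum_{k\geqslant0}\omega_j(k)a_k-4\delta\|a\|_\infty\Big).
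\end{equation}
Taking $a\equiv1$ and $\delta\leqslant1/8$ gives $\sum_j|m_j|\leqslant2$. Hence $|h_0|+|h_1|\leqslant1+O(\delta)$.

\emph{Step 2: bounds on $f$.} Use $v_k=\cos\vartheta k$ and $v_k=\sin\vartheta k$ in the definition of $\kappa$. At each time, the absolute values of the two outputs add up to at least $|f(e^{\mathrm i\vartheta})|$. Therefore $|f|\leqslant2\kappa\leqslant2J^2$ on the unit circle. By the maximum principle,
\begin{equation}\label{eq:fbound}
|f(\zeta)|\leqslant2J^2\qquad\text{for }|\zeta|\leqslant1.
\end{equation}
By~\eqref{eq:partial}, $g(-1)=\gamma_0-\gamma_{-1}+O(\delta)$. Together with~\eqref{eq:fbound}, this gives $|\gamma_k|\geqslant1/(5J^2)$ for $k=0$ or $k=-1$. Choosing $v$ with $|(fv)_k|=\|f\|_1$ for this $k$ yields
\begin{equation}\label{eq:l1bound}
\|f\|_1\leqslant5J^2\kappa\leqslant5J^4.
\end{equation}

\emph{Step 3: sign alternation.} For $l=0,\dots,J$, put $\theta_l=1-\delta^{2l+1}$ and $g_l=g(\theta_l)$. Then $\theta_{j-1}<z_j<\theta_j$, and
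\begin{equation}\label{eq:triangle}
\frac{\tau_j}{\theta_l-z_j}=\frac1{1-\delta^{2(l-j)+1}}=
\begin{cases}1+O(\delta),&j\leqslant l,\\O(\delta),&j>l.\end{cases}
\end{equation}
Thus $g_l=h_0+h_1+\sum_{j\leqslant l}m_j+O(\delta)$. With~\eqref{eq:fbound} and Step~1, we obtain
\begin{equation}\label{eq:range}
1/(2J^2)\leqslant|g_l|\leqslant4.
\end{equation}
The polynomial $d$ has constant sign on $[0,1]$, so $f$ changes sign on this interval exactly at the points $z_j$. Hence $g_0,\dots,g_J$ alternate in sign, and
\begin{equation}\label{eq:mass}
|m_j|=|g_j-g_{j-1}|+O(\delta)\geqslant|g_j|-O(\delta).
\end{equation}

\emph{Step 4: the test signal.} Let $v_k=0$ for $k\geqslant0$, and
\[
v_{-i}=\sum_{l=0}^J\sign(g_l)\,\theta_l^{\,i-1},\qquad i\geqslant1.
\]
Each $v_{-i}$ is an alternating sum of a monotone sequence in $[0,1]$, so $\|v\|_\infty\leqslant1$. Write $f=\sum_{k\geqslant0}f_k\zeta^k$. For distinct $z,\theta\in(0,1)$,
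\[
\sum_{k\geqslant0}\sum_{i\geqslant1}f_{k+i}\,z^k\theta^{i-1}=\frac{f(\theta)-f(z)}{\theta-z}.
\]
Since $f(z_j)=0$ and $f(\theta_l)=1/g_l$, it follows from~\eqref{eq:triangle} and~\eqref{eq:range} that
\[
\sum_{k\geqslant0}\omega_j(k)(fv)_k=\sum_{l=0}^J\frac{\tau_j}{(\theta_l-z_j)|g_l|}=\sum_{l=j}^J\frac1{|g_l|}+O(\delta).
\]
Now apply~\eqref{eq:separation} with $a_k=|(fv)_k|$, which is bounded by~\eqref{eq:l1bound}. Using~\eqref{eq:mass}, we obtain
\begin{equation}\label{eq:pairs}
\kappa\geqslant\sum_{1\leqslant j\leqslant l\leqslant J}\frac{|g_j|}{|g_l|}-O(\delta).
\end{equation}

\emph{Step 5: counting pairs.} By~\eqref{eq:range}, the numbers $|g_1|,\dots,|g_J|$ fall into at most $\ell$ classes within which all ratios are at least $1/2$. By the Cauchy--Schwarz inequality, at least $J^2/(2\ell)$ pairs $j\leqslant l$ lie in a common class. Hence $\kappa\geqslant J^2/(4\ell)-O(\delta)$, which proves the first claim.

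If $d=\prod_j(1-z_j\zeta)$, then each factor $(\theta_l-z_j)/(1-z_j\theta_l)$ has modulus $1+O(\delta)$. All ratios in~\eqref{eq:pairs} are then at least $1/2$, so $\kappa\geqslant J^2/4-O(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $J=n-1$ and $\delta$ from Lemma~\ref{lem:signs}. The plant has $H=[\,2n\zeta\Omega\ \ 1\,]$ and $\det(I-\zeta A)=\prod_j(1-z_j\zeta)$. By~\eqref{eq:F0}, the filter $f\coloneqq F\Omega$ has the form required by Lemma~\ref{lem:signs}, with $d=\det(I-\zeta(A+L^\circ C))$. For a general gain, put $\kappa_0=J^2/(5\ell)$.

For the Kalman gain, note that $HH^*=4n^2+1$ is constant. By Lemma~\ref{lem:kalman}(b), $F$ has constant modulus on the unit circle. It has no zeros or poles in the disc and $F(0)=1$, so $F=1$ and $f=\Omega$. In this case, put $\kappa_0=J^2/5$. In both cases it suffices to prove that $\EE(\epsilon)\geqslant\kappa_0D(\epsilon)/64$.

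\emph{Step 1: the input and the noise.} By Lemma~\ref{lem:signs}, there are a sequence $v$ with $\|v\|_\infty\leqslant1$ and signs $\sigma_k\in\{-1,1\}$ such that
\begin{equation}\label{eq:large}
\Big|\sum_k\gamma_k\sigma_k(fv)_k\Big|>\kappa_0.
\end{equation}
Replace $v$ and $\sigma$ by the periodic extensions of their restrictions to a long interval centered at zero. By dominated convergence, \eqref{eq:large} still holds. The filter $f$ is invertible on the sequences with this period. After a small periodic perturbation of $v$ within the unit ball, we may therefore assume that $r\coloneqq fv$ has no zero entry. After replacing $\sigma$ by $-\sigma$ if necessary, the product of $v_0$ and the sum in~\eqref{eq:large} is nonnegative. Define
\[
\psi_k=\tfrac14(3+\sigma_k)\,r_k,\qquad\phi=f^{-1}\psi.
\]
Then $\psi_k/r_k\in\{\frac12,1\}$. Since $\sum_k\gamma_kr_k=v_0$,
\begin{equation}\label{eq:phi}
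|\phi_0|=\Big|\tfrac34v_0+\tfrac14\sum_k\gamma_k\sigma_kr_k\Big|\geqslant\frac{\kappa_0}4.
\end{equation}
Let $\bar u=\zeta^{-1}\Omega\phi$ and $\bar\xi=(\zeta^{-1}v/(2n),0)$. These periodic sequences satisfy $F\zeta\bar u=\psi$ and $FH\bar\xi=r$. Apply Lemma~\ref{lem:linear} with $R=2$ and $\eta=\min_k|r_k|/10$. Fix $\alpha=\alpha_0$ and the input $u=\alpha\bar u$. For $0<\epsilon\leqslant\epsilon_0\coloneqq\alpha_0^2/(2n)$, put $\beta=2n\epsilon/\alpha$. Then $\beta\leqslant\alpha_0$, and the noise $\alpha\beta\bar\xi$ is admissible.

\emph{Step 2: the diameter of information is small.} Suppose that $p$ and $q$ satisfy~\eqref{eq:same} at noise level $\epsilon$. Then
\[
(p-q)\,\alpha\,\Omega\phi=2n\zeta\Omega\,\Delta v+\Delta w
\]
for sequences $\Delta v$ and $\Delta w$ bounded by $2\epsilon$. Apply $\Omega^*=\Omega^{-1}$, which satisfies $\|\Omega^*\|_1\leqslant2n$ by Lemma~\ref{lem:kalman}(a). Evaluating at time zero gives $|p-q|\,\alpha|\phi_0|\leqslant8n\epsilon=4\alpha\beta$. By~\eqref{eq:phi},
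\begin{equation}\label{eq:Dsmall}
D(\epsilon)\leqslant16\beta/\kappa_0.
\end{equation}

\emph{Step 3: the margin is large.} Suppose that some samples and monotone functions $\mathcal M_k$ achieve $\EE(\epsilon)\leqslant\beta/4$. Considering the true parameter $0$ shows that some sample $q$ satisfies $|q|\leqslant\beta/4$. Let the true parameter be $p=q-\beta$, and use the noise and initial states of Lemma~\ref{lem:linear}. We measure weighted output errors in units of $\alpha\beta|W(0)|$.

The sample $q$ corresponds to $t=1$, so the magnitude of its weighted output error at time $k$ is at most
\[
|\psi_k-r_k|+\eta\leqslant0.6\,|r_k|.
\]
A sample within $\beta/4$ of $p$ corresponds to $|t|\leqslant1/4$, so its magnitude is at least
\[
|t\psi_k-r_k|-\eta\geqslant0.65\,|r_k|.
\]
Both inequalities hold for all $k\geqslant0$, and $r_k\neq0$. By monotonicity, no sample within $\beta/4$ of $p$ is selected at any time $k\geqslant1$. Since the bank is finite, this contradicts the assumed margin. Together with~\eqref{eq:Dsmall}, we conclude that $\EE(\epsilon)>\beta/4\geqslant\kappa_0D(\epsilon)/64$.
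\end{proof}

\begin{thebibliography}{99}
\bibitem{Chong2015} M.S. Chong, D. Ne\v{s}i\'c, R. Postoyan and L. Kuhlmann, ``Parameter and state estimation of nonlinear systems using a multi-observer under the supervisory framework,'' \emph{IEEE Trans. Autom. Control}, vol.~60, 2015. arXiv:1403.4647.
\bibitem{Chong2017} M.S. Chong, R. Postoyan, S.Z. Khong and D. Ne\v{s}i\'c, ``Supervisory observer for parameter and state estimation of nonlinear systems using the DIRECT algorithm,'' arXiv:1709.01272, 2017.
\bibitem{Meijer2021} T.J. Meijer, V.S. Dolk, M.S. Chong, R. Postoyan, B. de Jager, D. Ne\v{s}i\'c and W.P.M.H. Heemels, ``Joint parameter and state estimation of noisy discrete-time nonlinear systems: A supervisory multi-observer approach,'' arXiv:2109.12450, 2021.
\bibitem{Milanese1991} M. Milanese and A. Vicino, ``Optimal estimation theory for dynamic systems with set membership uncertainty: An overview,'' \emph{Automatica}, vol.~27, 1991.
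\bibitem{Tse1993} D.N.C. Tse, M.A. Dahleh and J.N. Tsitsiklis, ``Optimal asymptotic identification under bounded disturbances,'' \emph{IEEE Trans. Autom. Control}, vol.~38, 1993.
\bibitem{Akcay1994} H. Ak\c{c}ay and H. Hjalmarsson, ``The least-squares identification of FIR systems subject to worst-case noise,'' \emph{Syst. Control Lett.}, vol.~23, 1994.
\bibitem{Partington1995} J.R. Partington and P.M. M\"akil\"a, ``Worst-case analysis of the least-squares method and related identification methods,'' \emph{Syst. Control Lett.}, vol.~24, 1995.
\bibitem{Willems2004} J.C. Willems, ``Deterministic least squares filtering,'' \emph{J. Econometrics}, vol.~118, 2004.
\bibitem{Buchstaller2016} D. Buchstaller and M. French, ``Robust stability for multiple model adaptive control: Part I---The framework,'' \emph{IEEE Trans. Autom. Control}, vol.~61, 2016.
\bibitem{Boyd1987} S. Boyd and J. Doyle, ``Comparison of peak and RMS gains for discrete-time systems,'' \emph{Syst. Control Lett.}, vol.~9, 1987.
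\bibitem{Chatzikiriakos2026} N. Chatzikiriakos and A. Iannelli, ``Finite-sample LTI system identification from a misspecified finite model set,'' arXiv:2610.40387, 2026.
\bibitem{Baranowski2026} J. Baranowski, ``Beyond observability: Sharp sample bounds for minimax state reconstruction,'' arXiv:2610.26326, 2026.
\bibitem{Anderson1979} B.D.O. Anderson and J.B. Moore, \emph{Optimal Filtering}. Prentice-Hall, 1979.
\end{thebibliography}

\end{document}
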